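# The Cost of an Untrained First Layer in Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-layer neural networks with a random, untrained first layer admit a mean-field theory, learn features, and efficiently represent some functions that are exponentially hard for two-layer networks. We ask how much they lose against fully-trained networks of the same depth. On the sphere of radius $\sqrt d$, the function $\cos\|x\|_1$ is approximated by a three-layer ReLU network with $O(d)$ neurons. We prove that on top of a random ReLU first layer, no choice of the remaining layers noticeably improves on the zero predictor unless the first-layer width or some weight exceeds $\exp(d^c)$. The same bound holds for both complexity measures of the mean-field model, and hence for its training time. For rapidly oscillating periodic targets, we determine both complexities up to polynomial factors: they coincide with the two-layer Barron norm, which widens the gap to $d^{\Theta(d)}$. Our main tool is a correlation bound against arbitrary functions of real polynomials whose degree may be a power of $d$.

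## 1 Introduction

The training of deep neural networks (NNs) becomes easier to analyze when some layers stay at their initialization. A prominent example is the *partially-trained three-layer (P-3L) NN*,
$$
f(x)=\frac1{m_2}\sum_{i=1}^{m_2}a_i\,\sigma_2(h_i(x)),\qquad h_i(x)=b_i+\frac1{m_1^{\alpha}}\sum_{j=1}^{m_1}W_{ij}\,\sigma_1(z_j\cdot x),\tag{1}
$$
in which the $z_j$ are random and never updated. Chen, Vanden-Eijnden and Bruna (2026) constructed its mean-field (MF) limit for $\alpha\ge1/2$. They also introduced two complexity measures for the functions it learns: a Barron norm over a reproducing kernel Hilbert space (RKHS), and a transport distance from the initialization.

In their experiments, P-3L NNs beat two-layer (2L) NNs on a radial task, and even reach lower test errors than fully-trained three-layer (3L) NNs. This suggests a question: *can every small 3L NN be approximated by a P-3L NN at polynomial cost?*

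Lower bounds for random features do not settle it. They show that a single $h_i$ cannot accurately imitate a trained hidden layer, but the sum in (1) could reach the target by another route. For example, a single ReLU neuron is hard for random features and easy for P-3L NNs. A lower bound has to hold against two nonlinear layers.

In this work, we prove such bounds at finite and infinite width, and answer the question in the negative.

### 1.1 Related works

**Networks with a random first layer.** Safran and Lee (2022) and Nichani et al. (2023) show that 3L NNs with a fixed random first layer learn targets that 2L NNs cannot efficiently approximate. Thus, hardness for 2L NNs does not imply hardness for P-3L NNs. He et al. (2026) give upper bounds when a fraction of the neurons is trained. The lower bounds of Yehudai and Shamir (2019) and Ghorbani et al. (2021) concern models that are linear in the trained parameters.

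**Depth separation.** Exponential lower bounds against 2L NNs were proved by Eldan and Shamir (2016) and Daniely (2017), and refined by Safran et al. (2025), Bortolotto et al. (2026) and Zhu and Ren (2026). Functions of $\|x\|_1$ appear in Safran and Shamir (2017), and our target is of the type that Venturi et al. (2022) use against 2L NNs. Against three or more layers, Safran (2026) proves exponential bounds for data at exponential distance from the origin, and for exact representation. None of these results bounds the cost of (1) at constant accuracy for a Lipschitz target on a domain of polynomial radius.

**Correlation with polynomials.** The classical way to bound correlation with a polynomial phase of degree $D$ is repeated differencing, which loses a factor $2^D$ in the exponent (Gowers, 2001; Viola and Wigderson, 2008). This is useless beyond logarithmic degree. Chattopadhyay et al. (2026) recently passed that threshold for Boolean functions represented by polynomials. We need arbitrary functions of real polynomials on a continuous domain, and use an $L^2$ version of the shifted partial derivatives method of Kayal (2012). Zhu and Ren (2026) use a related rank test for ordinary ridge functions.

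### 1.2 Our contributions

- We prove that the phase of a ReLU network with nearly orthogonal weights has exponentially small correlation with every bounded function of a few low-degree polynomials (Theorem 3).
- We deduce that P-3L NNs need size $\exp(d^c)$ to approximate $\cos\|x\|_1$, even if $d^c$ of their first-layer neurons are trained (Theorem 5).
- We prove the same bound for both MF complexity measures and for the MF training time, with general activations (Theorem 7 and Corollary 8).
- We show that on rapidly oscillating periodic targets, the MF P-3L model is only as expressive as a 2L NN, up to polynomial factors (Theorem 10).

| Target | Size of a 3L NN | Cost for P-3L NNs |
|---|---|---|
| $\cos\lVert x\rVert_1$ on the sphere | $O(d)$ | $\exp(d^{\Omega(1)})$, finite or infinite width |
| $\cos(d\sum_i\cos 2\pi Lx_i)$ on the cube, $L=d^C$ | $\mathrm{poly}(d)$ | $d^{\Theta(d)}$, infinite width |

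## 2 Problem setup

The input space $\mathcal X$ is compact and carries a probability measure, with $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

**Assumption 1.** The $z_j$ are standard Gaussian and $\sigma_1$ is Lipschitz. The activation $\sigma_2$ is $1$-Lipschitz with $|\sigma_2(0)|\le1$. The initial law $\rho_a\neq\delta_0$ of the output weights is symmetric and compactly supported.

Let $\mathcal H$ be the RKHS of $\mathcal G(x,x')=\mathbb E_z[\sigma_1(z\cdot x)\sigma_1(z\cdot x')]$. In the MF limit, the initial pre-activation $g$ is a centered Gaussian process with covariance $\mathcal G$ if $\alpha=1/2$, and is zero if $\alpha>1/2$. The two complexity measures of Chen et al. (2026, Section 8) can be written as
$$
\begin{aligned}
\mathscr C^{\rm B}(f)&=\inf\big\{\mathbb E[|A|\,\|H\|_{\mathcal H}]:\ f=\mathbb E[A\sigma_2(H)]\big\},\\
\mathscr C^{\rm T}(f)&=\inf\big\{\operatorname{ess\,sup}\|H\|_{\mathcal H}:\ f=\mathbb E[A\sigma_2(g+H)]\big\}.
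\end{aligned}
$$
In the first line, $(A,H)$ is any random element of $\mathbb R\times\mathcal H$. In the second, $A\sim\rho_a$ is independent of $g$, and $H$ may be coupled with them arbitrarily. Replacing $\mathcal H$ by the linear functions in the first line gives the 2L Barron norm $\mathscr C^{\rm 2L}$. For each of these measures, we set $\mathscr C_\epsilon(f)=\inf\{\mathscr C(\tilde f):\|\tilde f-f\|\le\epsilon\}$.

To treat all cases together, let $\mathcal F(B)$ be the set of functions that have one of the following representations:

1. $f=\mathbb E[A\sigma_2(H)]$, with $\mathbb E[|A|\|H\|_{\mathcal H}]\le B$ and $\|f\|\le B$;
2. $f=\mathbb E[A\sigma_2(g+H)]$, with $(\mathbb EA^2)^{1/2}\big(1+(\mathbb E\|H\|_{\mathcal H}^2)^{1/2}\big)\le B$, where $A$ and $H$ may both depend on $g$.

If $\|f\|\le2$, then $f\in\mathcal F(C(1+\mathscr C(f)))$ for $\mathscr C\in\{\mathscr C^{\rm B},\mathscr C^{\rm T}\}$.

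### 2.1 Additional notations

Constants $c,C>0$ are absolute, except that they may depend on $\rho_a$ in statements about $\mathscr C^{\rm T}$. We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\mathbf e_i$ for the coordinate vectors.

On the torus $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ with its uniform probability measure, we write $e_\omega(y)=e^{i\omega\cdot y}$ and $F_s=F(\cdot+s)$. The projection onto frequencies with $|\omega|_\infty\le\Lambda$ is $\Pi_\Lambda$.

We let $\mathcal R(q,D)$ be the set of functions $\phi(p_1,\dots,p_q)$, where $\phi:\mathbb R^q\to\mathbb C$ is continuous and the $p_i$ are real polynomials of degree at most $D$. On the torus, the $p_i$ are real trigonometric polynomials of degree at most $D$ in each variable. No bound is placed on their coefficients. If $\deg p\le k$, then separating homogeneous parts by parity gives
$$
p(\hat x)=|x|^{-k}\big(p'(x)+|x|\,p''(x)\big),\qquad \deg p',\ \deg p''\le k.\tag{2}
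$$

## 3 A Rank Bound for Functions of Polynomials

Suppose we translate a function $u\in\mathcal R(q,D)$ by small amounts and multiply it by $L^N$ characters. After a low-pass filter, all the resulting functions lie near a space of dimension not much larger than $L^N$. If the same operations spread $F$ over many more dimensions, then $F$ cannot correlate with $u$.

To measure this spread, let $s/\delta$ and $t/\tau$ be independent, each distributed as the difference of two independent uniform points of $\{0,1\}^N$. Define the local box average
$$
\mathcal B_{\delta,\tau}(F)=\mathbb E_{s,t}\int_{\mathbb T^N}F\,\overline{F_s}\,\overline{F_t}\,F_{s+t}.
$$

**Lemma 1 (Rank bound).** *Let $u\in\mathcal R(q,D)$ on $\mathbb T^N$, and let $n,L$ be positive integers with $L\ge2NnD$.*

*(a) If $|F|\equiv1$, $\Lambda\ge L$, $n\ge17N\delta\Lambda$ and $\tau=1/(L\sqrt N)$, then $\mathcal B_{\delta,\tau}(F)\ge0$ and*
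$$
|\langle F,u\rangle|\le\Big(\|F-\Pi_\Lambda F\|+2^{-n}+\big(4(n+1)^q\,\mathcal B_{\delta,\tau}(F)\big)^{1/4}\Big)\|u\|.
$$

*(b) If $n=107NJ$ for an integer $J\ge1$, then*
$$
\sum_{|j|_\infty\le J}|\hat u(Lj)|\le3(n+1)^{q/2}\|u\|.
$$

The proof is in Appendix A. Part (a) takes only two differences, whatever the degree. The degree affects only the step size $\tau$, and this is why our lower bounds are exponential.

## 4 Phases of ReLU Networks with Nearly Orthogonal Weights

A first layer may have far more than $d$ neurons, so its outputs are not independent. However, their high-frequency parts behave almost as if they were.

**Lemma 2 (Near independence).** *Let $Z_1,\dots,Z_m$ be jointly Gaussian standard vectors in $\mathbb R^\ell$, $\ell\le4$, with $\mathbb E[Z_jZ_l^\top]=\Gamma_{jl}I$ and $|\Gamma_{jl}|\le\mu$ for $j\ne l$. Let $Z$ be standard Gaussian in $\mathbb R^\ell$, and let $B\ge1$. Suppose the real functions $\psi_j$ satisfy*
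$$
|\psi_j(z)|\le w_j(1+|z|),\quad w_j\le1,\quad\sum_jw_j^2\le B,\quad\sum_j\sup_y\big|\mathbb E\psi_j(y+Z/\sqrt2)\big|\le1.
$$
*Put $X=\sum_j\psi_j(Z_j)$. For every even $n\ge2$ with $n^2B^2\mu\le1$,*
$$
\mathbb EX^n\le n!\,2^{-n}e^{CB},\tag{3}
$$
$$
|\mathbb Ee^{iX}|\le\exp\Big(C+C\sum_jw_j^3-\frac12\sum_j\mathbb E\psi_j(Z_j)^2\Big)+2^{-n}e^{CB}.\tag{4}
$$

Appendix B proves this lemma. It supplies the estimates needed to apply Lemma 1 in Gaussian space.

**Theorem 3 (Correlation bound).** *Let $k$ be an integer larger than an absolute constant. Let $h(x)=\sum_{j=1}^mW_j|z_j\cdot x+b_j|$, where*

- *$m\le e^k$, and the $z_j$ are unit vectors with $|z_j\cdot z_l|\le k^{-230}$ for $j\ne l$;*
- *$|b_j|\le1$ and $|W_j|\le e^k$ for all $j$;*
- *$|W_j|\ge1$ for at least $k^{230}$ indices $j$.*

*Then every $u\in\mathcal R(k,k)$ with $|u|\le1$ satisfies*
$$
\big|\mathbb E_{x\sim\mathcal N(0,I_d)}[e^{ih(x)}u(x)]\big|\le e^{-k}.
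$$

The proof is in Appendix C. It splits the absolute value into three frequency bands. The low band is essentially a polynomial, and the high band can be Taylor-expanded, so both are absorbed into $u$. The middle band is restricted to a random torus, where its kinks make the box average exponentially small.

**Corollary 4.** *Theorem 3 also holds for $x$ uniform on $\sqrt d\,\mathbb S^{d-1}$, provided that all $b_j=0$ and $230$ is replaced by $240$.*

*Proof.* Let $x$ be Gaussian. Let $\chi$ be the tent function of height $1$ and half-width $\epsilon=e^{-7k/2}$ centered at $\sqrt d$, so that $\mathbb E\chi(|x|)\ge c\epsilon$. By (2), the function $u(\sqrt d\,\hat x)\chi(|x|)$ belongs to $\mathcal R(2k+1,k)$. On its support, $|h(x)-h(\sqrt d\,\hat x)|\le\epsilon e^{2k}$. Since $|x|$ and $\hat x$ are independent, Theorem 3 with $5k$ in place of $k$ bounds the spherical average by $Ce^{-5k}/\epsilon+\epsilon e^{2k}\le e^{-k}$. ∎

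## 5 Separation at Finite Width

In this section and the next, $d$ is sufficiently large, $\mathcal X=\sqrt d\,\mathbb S^{d-1}$ carries the uniform measure, and
$$
f^*(x)=\cos\|x\|_1,\qquad S=\exp(d^{1/1000}),\qquad k=\lfloor d^{1/720}\rfloor.
$$
Corollary 4 applied to $2\|x\|_1$ gives $\big|\|f^*\|^2-\frac12\big|\le e^{-k}$. The zero predictor therefore has squared error about $1/2$.

We call a first layer *generic* if, after deleting at most $d^{1/1000}$ neurons, the vectors $\hat z_j$ and $\mathbf e_1,\dots,\mathbf e_d$ have pairwise inner products of modulus at most $d^{-1/3}$. For a Gaussian layer, each pair fails with probability at most $2\exp(-d^{1/3}/2)$. Hence, if $m_1\le S$, then with probability at least $1-\exp(-d^{1/4})$ the layer is generic without deletions and all $|z_j|\le S$. It stays generic if any $d^{1/1000}$ of its neurons are then trained.

**Theorem 5 (Finite width).** *Let $\sigma_1$ be ReLU and fix $\alpha\ge0$.*

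*(a) If $\sigma_2$ is ReLU and $\epsilon\in(0,1)$, then some network (1) with $m_1=2d$, $m_2=O(d/\sqrt\epsilon)$ and parameters polynomial in $d/\epsilon$ is uniformly within $\epsilon$ of $f^*$.*

*(b) Suppose that the first layer is generic and that $m_1,|z_j|,|W_{ij}|,|a_i|,|b_i|\le S$. Then for every $m_2$ and every $\sigma_2$ in Assumption 1,*
$$
|\langle f,f^*\rangle|\le\frac1S,\qquad\text{and hence}\qquad\|f-f^*\|^2\ge\frac12-\frac3S.\tag{5}
$$

*Proof.* (a) The neurons $\pm\mathbf e_i$ compute $\|x\|_1\in[0,d]$. The second layer computes the piecewise linear interpolant of the cosine with mesh $\sqrt\epsilon$.

(b) We have $|h_i|\le S^4$. Extend $\sigma_2$ from $[-S^4,S^4]$ by reflection to a $1$-Lipschitz function of period $4S^4$. Its Fourier coefficients satisfy $|\gamma_0|\le2S^4$ and $\sum_\nu\nu^2|\gamma_\nu|^2\le S^8$. By Cauchy–Schwarz,
$$
\sum_\nu|\gamma_\nu|\le CS^4,\qquad\sum_{|\nu|>S^{14}}|\gamma_\nu|\le CS^{-3}.
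$$
The terms with $|\nu|\le S^{14}$ have frequencies $|\omega|\le2S^{10}$.

Now use $\mathrm{ReLU}(z\cdot x)=\frac12z\cdot x+\frac12|z|\,|\hat z\cdot x|$ to write
$$
e^{i(\omega h_i\pm\|x\|_1)}=e^{ih}u.
$$
Here $h$ collects the absolute values in the directions $\mathbf e_l$ and the undeleted $\hat z_j$. The factor $u\in\mathcal R(k,1)$ collects the affine part and the deleted neurons. The weights of $h$ are at most $S^{12}\le e^k$ in modulus, and $d$ of them equal $\pm1$. Since $k^{240}\le d^{1/3}$, Corollary 4 applies, and
$$
|\langle f,f^*\rangle|\le S\,(CS^4e^{-k}+CS^{-3})\le1/S.\qquad∎
$$

The proof uses only near orthogonality of the target's directions. In particular, the $\mathbf e_i$ may be replaced by $d$ independent random unit vectors. Two independent draws of the first layer thus lead to different classes of efficiently representable functions.

## 6 Separation in the Mean-Field Function Spaces

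Suppose that $0\notin\mathcal X$ and
$$
\mathcal G(x,x')=w(|x|)\,w(|x'|)\sum_{n\ge0}\pi_n(\hat x\cdot\hat x')^n,\qquad\pi_n\ge0,\quad\sum_n\pi_n=1,\tag{6}
$$
where $w$ is continuous and $0\le w\le\gamma$ for some $\gamma\ge1$. By the Hermite expansion, (6) holds on a sphere for every $\sigma_1$, and on any such domain for ReLU. Define
$$
\vartheta_k=\sup_{x\in\mathcal X}\mathbb E_{x'}|\hat x\cdot\hat x'|^k.
$$

**Lemma 6 (Reduction to polynomials).** *Under (6), on any input space, let $k\ge2$ and $f\in\mathcal F(B)$. There is a random real function $u\in\mathcal R(3,k)$ such that*
$$
\mathbb E\|u\|\le C\gamma B,\qquad\|f-\mathbb Eu\|\le C\gamma B\,\vartheta_k^{1/4}.
$$

When $\alpha=1/2$, the high-degree part of $g$ is too large to discard, and $H$ may depend on it. Appendix D shows that it averages out nevertheless, because a displacement of bounded RKHS norm can exploit only a bounded amount of information about $g$.

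**Theorem 7 (Infinite width).** *Suppose that Assumption 1 holds and $\mathcal G(x,x)\le S^2$ on $\sqrt d\,\mathbb S^{d-1}$. Then every $f\in\mathcal F(S)$ satisfies (5). In particular, for all $\alpha\ge1/2$,*
$$
\mathscr C^{\rm B}_{0.7}(f^*)\ge cS\qquad\text{and}\qquad\mathscr C^{\rm T}_{0.7}(f^*)\ge cS.
$$

*Proof.* Let $u\in\mathcal R(3,k)$ be real. Truncating it at level $T$ and applying Corollary 4 to $\pm\|x\|_1$ gives $|\langle f^*,u\rangle|\le Te^{-k}+\|u\|^2/T$. The best choice of $T$ yields $2e^{-k/2}\|u\|$. On the sphere, $\vartheta_k\le(k/d)^{k/2}$. By Lemma 6,
$$
|\langle f,f^*\rangle|\le CS^2\big(e^{-k/2}+(k/d)^{k/8}\big)\le1/S.\qquad∎
$$

When $\sigma_2'$ is bounded and Lipschitz, Chen et al. (2026) construct the MF dynamics $f_t=\mathbb E[A_t\sigma_2(g+H_t)]$, with $A_0\sim\rho_a$ and $H_0=0$. Their Appendices I and J show that the training loss $\mathcal L_t$ satisfies
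$$
\mathbb E|\dot A_t|^2\le-\beta_a\dot{\mathcal L}_t,\qquad\mathbb E\|\dot H_t\|_{\mathcal H}^2\le-\dot{\mathcal L}_t,
$$
where $\beta_a$ is the output learning rate. For labels in $[-1,1]$ we have $\mathcal L_0\le1/2$. Cauchy–Schwarz then gives $\mathbb E|A_t-A_0|^2\le\beta_at$ and $\mathbb E\|H_t\|_{\mathcal H}^2\le t$, which proves the following.

**Corollary 8 (Training time).** *In the setting of Theorem 7, suppose that $t$, $\beta_a$ and $|A_0|$ are at most $\sqrt S$. Then $f_t$ satisfies (5) for every training set with labels in $[-1,1]$, whatever its size.*

For this target, a bound of the form $\exp(d^c)$ with $c<1$ is the best possible, as Appendix E shows.

**Proposition 9.** *If $\sigma_1$ and $\sigma_2$ are ReLU, then $\mathscr C^{\rm B}_\epsilon(f^*)\le\exp(C_\epsilon d^{2/3}\log d)$ for each fixed $\epsilon>0$.*

## 7 Collapse to Two Layers on Periodic Targets

We now determine both complexities for a whole class of targets. Let $\sigma_1$ and $\sigma_2$ be ReLU. Let $x$ be uniform on $[0,1]^d$, and feed the network $\bar x=(x/\sqrt d,1)$, so that the first layer has biases.

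For a $\mathbb Z^d$-periodic function $v$, let $\|v\|_A=\sum_j|\hat v(j)|$ be its Wiener algebra norm. Set $\mathscr A_\epsilon(F)=\inf\{\|v\|_A:\|F-v\|\le\epsilon\}$.

**Theorem 10 (Collapse).** *Let $F:\mathbb R^d\to[-1,1]$ be $\mathbb Z^d$-periodic and $M$-Lipschitz, with $M\ge1$. Let $0<\kappa<\epsilon\le1$ and $R=dM/\kappa$. For every integer $L\ge(CR)^C$ and each $\mathscr C\in\{\mathscr C^{\rm 2L},\mathscr C^{\rm B},\mathscr C^{\rm T}\}$,*
$$
\frac{\mathscr A_{\epsilon+\kappa}(F)}{CR^{3/2}}-1\ \le\ \mathscr C_\epsilon\big(F(L\,\cdot)\big)\ \le\ L^3\,\mathscr A_{\epsilon-\kappa}(F).
$$

The proof is in Appendix F. The upper bound follows Barron (1993). The lower bound says that, on such targets, the extra random layer does no better than a sum of plane waves.

**Example 11.** Let $F(y)=\cos(d\sum_i\cos2\pi y_i)$, $\epsilon=1/2$ and $\kappa=1/10$. The Bessel bound $|J_\nu(r)|\le r^{-1/3}$ for $\nu\ge0$ and $r>0$ (Landau, 2000) gives $\max_j|\hat F(j)|\le d^{-d/3}$ and $\|F\|^2\to1/2$. If $\|F-v\|\le0.6$, then
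$$
c\le|\langle F,v\rangle|\le d^{-d/3}\|v\|_A.
$$
Fourier truncation gives $\mathscr A_{0.4}(F)\le d^{O(d)}$. So for a suitable $L=\mathrm{poly}(d)$, both P-3L complexities of $F(L\,\cdot)$ are $d^{\Theta(d)}$. A 3L NN of polynomial size approximates it by interpolating the inner and outer cosines.

## 8 Conclusions and Limitations

Leaving the first layer untrained has an exponential price, already for a simple target on the sphere. The obstruction is one of representation, so neither more data nor a different optimizer removes it. On fine periodic structure, the MF model loses its advantage over two layers altogether.

Several limitations remain. The exponent $1/1000$ is not optimized, and the bounds are asymptotic. Theorem 5 assumes a ReLU first layer and bounds the weights by $\exp(d^c)$. Theorem 10 concerns the infinite-width spaces only. Finally, we show that fully-trained 3L NNs represent our targets efficiently, but not that gradient descent finds these representations.

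## Appendix A. Proof of Lemma 1

Write $u=\phi(p)$ with $p=(p_1,\dots,p_q)$. Both claims are stable under uniform limits, so we may take $\phi$ smooth. By the chain rule, each derivative of $u$ of order at most $n$ is a sum of terms $(\partial^\beta\phi)(p)\,P$. Here $\beta\in\{0,\dots,n\}^q$, and $P$ is a trigonometric polynomial of degree at most $nD$ in each variable.

Let $V$ be the span of the functions $\Pi_{2\Lambda}[e_\xi\,(\partial^\beta\phi)(p)]$ with $\xi\in\{-nD,\dots,L-1+nD\}^N$. Then
$$
\dim V\le(n+1)^q(L+2nD)^N\le e\,(n+1)^qL^N.\tag{7}
$$

Assume $\Lambda\ge L$ and $n\ge17N\delta\Lambda$. Fix $\omega\in\Omega=\{0,\dots,L-1\}^N$ and $|s|_\infty\le\delta$. The space $V$ contains
$$
\Pi_{2\Lambda}\Big[e_\omega\sum_{a\le n}\frac{(s\cdot\nabla)^au}{a!}\Big].
$$
Only frequencies $|\xi|_\infty\le3\Lambda$ of $u$ enter this expression. For these, $|s\cdot\xi|\le3n/17$, so the Taylor polynomial of $e^{is\cdot\xi}$ has error at most $(3e/17)^{n+1}\le2^{-n}$. Hence $\Pi_{2\Lambda}[e_\omega u_s]$ is within $2^{-n}\|u\|$ of $V$.

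Moreover, $\langle F,u\rangle=\langle e_\omega F_s,e_\omega u_s\rangle$ and $\|(1-\Pi_{2\Lambda})[e_\omega F_s]\|\le\|F-\Pi_\Lambda F\|$. With $P_V$ the orthogonal projection onto $V$, every $F\in L^2$ therefore satisfies
$$
|\langle F,u\rangle|\le\big(\|F-\Pi_\Lambda F\|+2^{-n}\|F\|+\|P_V[e_\omega F_s]\|\big)\|u\|.\tag{8}
$$

**Part (a).** Average (8) over uniform $\omega\in\Omega$ and $s\in\delta\{0,1\}^N$. Let $\Sigma$ be the second-moment operator of the random vector $e_\omega F_s$. Then
$$
\mathbb E\|P_V[e_\omega F_s]\|^2=\operatorname{tr}(P_V\Sigma)\le\sqrt{\dim V}\,\|\Sigma\|_{\rm HS}.
$$
With primes denoting independent copies,
$$
\|\Sigma\|_{\rm HS}^2=\mathbb E|\langle e_\omega F_s,e_{\omega'}F_{s'}\rangle|^2\le L^{-N}\,\mathbb E\sum_{|\xi|_\infty\le L}\big|\widehat{F_s\overline{F_{s'}}}(\xi)\big|^2.
$$
On the other hand, Parseval's identity gives
$$
\mathcal B_{\delta,\tau}(F)=\mathbb E\sum_\xi\big|\widehat{F_s\overline{F_{s'}}}(\xi)\big|^2\prod_l\cos^2(\tau\xi_l/2)\ge0.
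$$
For $|\xi|_\infty\le L$, the product is at least $1-N\tau^2L^2/4=3/4$. Thus $\|\Sigma\|_{\rm HS}^2\le\frac43L^{-N}\mathcal B_{\delta,\tau}(F)$, and (7) gives the claim.

**Part (b).** Take $F=\sum_{|j|_\infty\le J}c_je_{Lj}$, with $|c_j|=1$ chosen so that $\langle F,u\rangle=\sum_j|\hat u(Lj)|$. Take $\Lambda=JL$ and $\delta=2\pi/L$, which is allowed since $34\pi\le107$. Average (8) over uniform $\omega\in\Omega$ and $s\in[0,\delta]^N$. The frequencies $\omega+Lj$ are distinct, so
$$
\mathbb E\|P_V[e_\omega F_s]\|^2=L^{-N}\sum_{\omega,j}\|P_Ve_{\omega+Lj}\|^2\le e\,(n+1)^q.
$$
Finally, $F=\Pi_\Lambda F$ and $2^{-n}\|F\|=2^{-n}(2J+1)^{N/2}\le1$. ∎

## Appendix B. Proof of Lemma 2

We begin with a product inequality in the spirit of Taqqu (1977). Let $\epsilon=n\mu\le1/2$ and $Y\sim\mathcal N(0,\epsilon I)$. Define
$$
\bar f(y)=\mathbb Ef(y+\sqrt{1-\epsilon}\,Z),\qquad\|f\|_*=\|\bar f(Y)\|_{L^n}.
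$$
For an index set $Q$ with $|Q|\le n$, the matrix $(\Gamma_{jl})_{j,l\in Q}-(1-\epsilon)I$ is diagonally dominant, hence positive semi-definite. So for $j\in Q$ we may write $Z_j=Y_j+\sqrt{1-\epsilon}\,Z_j'$. Here each $Y_j$ has the law of $Y$, and the $Z_j'$ are i.i.d. standard and independent of the $Y_j$. Hölder's inequality gives
$$
\Big|\mathbb E\prod_{j\in Q}f_j(Z_j)\Big|=\Big|\mathbb E\prod_{j\in Q}\bar f_j(Y_j)\Big|\le\prod_{j\in Q}\|f_j\|_*.\tag{9}
$$

Let $\beta_j=\sup_y|\mathbb E\psi_j(y+Z/\sqrt2)|$, which bounds both $|\bar\psi_j|$ and $|\mathbb E\psi_j|$. For complex $\zeta$, put
$$
M_j(\zeta)=\mathbb Ee^{\zeta\psi_j},\qquad\xi_j(\zeta)=e^{\zeta\psi_j}-M_j(\zeta).
$$
For $|\zeta|\le2$ we have $e^{\zeta\psi_j}=1+\zeta\psi_j+r_j$ with $|r_j(z)|\le Cw_j^2e^{3|z|}$. Differentiating the Gaussian density gives $|\nabla\bar r_j(y)|\le Cw_j^2e^{3|y|}$. Since $n\epsilon\le1$,
$$
\|r_j-\mathbb Er_j\|_*\le Cw_j^2\,\big\||Y|e^{3|Y|}\big\|_{L^n}\le Cw_j^2\sqrt{n\epsilon}.
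$$
It follows that $\sum_j\|\xi_j\|_*\le4+CBn\sqrt\mu\le C$. Taylor expansion also gives
$$
|M_j(\zeta)|\le1+2\beta_j+Cw_j^2,\qquad|M_j(i)|\le1-\tfrac12\mathbb E\psi_j^2+\beta_j+Cw_j^3.
$$

Now truncate the expansion of $\mathbb Ee^{\zeta X}=\mathbb E\prod_j(M_j+\xi_j)$ to the entire function
$$
\Theta(\zeta)=\sum_{|Q|\le n}\mathbb E\Big[\prod_{j\in Q}\xi_j\Big]\prod_{j\notin Q}M_j.
$$
Each $\xi_j$ vanishes at $\zeta=0$, so $\Theta$ and $\mathbb Ee^{\zeta X}$ have the same Taylor coefficients through order $n$. By (9), $|\Theta|\le\prod_j(|M_j|+\|\xi_j\|_*)$. This is at most $e^{CB}$ for $|\zeta|\le2$, and at most the first term of (4) at $\zeta=i$.

By Cauchy's estimate, the coefficient of order $a$ of $\Theta$ has modulus at most $2^{-a}e^{CB}$. Taking $a=n$ proves (3). The common Taylor polynomial of degree $n-1$, evaluated at $i$, is within $\mathbb EX^n/n!$ of $\mathbb Ee^{iX}$ and within $2^{1-n}e^{CB}$ of $\Theta(i)$. This proves (4). ∎

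## Appendix C. Proof of Theorem 3

Put $\mu=k^{-230}$. All $o(1)$ terms are uniform as $k\to\infty$.

**Step 1: Removing the largest weights.** We use a version of the critical index argument of Servedio (2007). Order the weights by decreasing modulus and let $r=k^{170}$. The numbers $|W_{ir+1}|$, $0\le i\le k$, lie in $[1,e^k]$. Hence some $K=ir$ with $i<k$ satisfies $|W_{K+r+1}|\ge|W_{K+1}|/e$.

Let $P$ be the orthogonal projection onto the span of $z_1,\dots,z_K$. Their Gram matrix is at least $I/2$, so $|Pz_j|^2\le2K\mu^2\le\mu$ for $j>K$. Except with probability $2e^{k-1/(2\mu)}$, we have $|z_j\cdot Px|\le1$ for all $j>K$.

Condition on such a value of $Px$. The first $K$ neurons contribute a constant phase, and $u$ stays in $\mathcal R(k,k)$. Normalize the vectors $z_j-Pz_j$ and relabel. It suffices to prove the bound $e^{-k}/2$ when, with $\lambda=(\sum_jW_j^2)^{1/2}$,
$$
|z_j\cdot z_l|\le3\mu,\quad|b_j|\le3,\quad\tfrac12k^{85}\le\lambda\le\sum_j|W_j|\le e^{2k},\quad|W_j|\le4k^{-85}\lambda.\tag{10}
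$$

**Step 2: Removing the low and high frequencies.** From $|v|=\frac2\pi\int_0^\infty(1-\cos\omega v)\,\omega^{-2}d\omega$, we obtain $|v|=\varrho_-(v)+\varrho(v)+\varrho_+(v)$, where
$$
\varrho_-(v)=\frac2{\pi k}+\frac2\pi\int_0^k\frac{1-\cos\omega v}{\omega^2}d\omega,\quad
\varrho(v)=-\frac2\pi\int_k^\lambda\frac{\cos\omega v}{\omega^2}d\omega,\quad
\varrho_+(v)=-\frac2\pi\int_\lambda^\infty\frac{\cos\omega v}{\omega^2}d\omega.
$$
Let $h=X_-+X+X_+$ be the corresponding decomposition.

Consider any function $\int_k^\infty a(\omega)\cos(\omega v+\theta)\,\omega^{-2}d\omega$ with $|a|\le1$. After convolution with a Gaussian of variance at least $1/2$, its modulus is at most $e^{-k^2/4}$. Together with $\sum_j|W_j|\le e^{2k}$, this verifies the last hypothesis on $\psi_j$ in all three applications of Lemma 2 below.

Let $D=k^3$. The Taylor polynomial of $\varrho_-$ of degree $D-1$ has error at most $(k|v|)^D/D!$. Since $\mathbb E|z_j\cdot x+b_j|^D\le(2\sqrt D)^D$, there is a polynomial $p_0$ of degree less than $D$ with $\mathbb E|X_--p_0|\le e^{2k}2^{-D}$.

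Next, $|\varrho_+|\le1/\lambda$. Applying (3) with $w_j=|W_j|/\lambda$ and $B=1$ gives
$$
\mathbb E\Big|e^{iX_+}-\sum_{a<4k}\frac{(iX_+)^a}{a!}\Big|\le C2^{-4k}.
$$
Expand the powers of $X_+$. The result is a combination of products of fewer than $4k$ ridge functions, each bounded by $1$. The moduli of the coefficients sum to at most $e\,m^{4k}\le e^{4k^2+1}$. We absorb $e^{ip_0}$ and each such product into $u$. It then suffices to prove
$$
|\mathbb E[e^{iX}u]|\le e^{-k^3/10}\qquad\text{for all }u\in\mathcal R(6k,D)\text{ with }|u|\le1.\tag{11}
$$

**Step 3: A random torus.** We use a multi-dimensional version of the Gaussian circles of Kane (2011). Let $N=k^3$. With independent standard Gaussian vectors $v_l,v_l'$, set
$$
x(y)=N^{-1/2}\sum_{l=1}^N(v_l\cos y_l+v_l'\sin y_l),\qquad y\in\mathbb T^N.
$$
This field is stationary, and each $x(y)$ is standard Gaussian. Also, $u(x(\cdot))\in\mathcal R(6k,D)$ on the torus. Write $F(y)=e^{iX(x(y))}$ and
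$$
U_j(y)=z_j\cdot x(y)=N^{-1/2}\sum_l(g_{jl}\cos y_l+g_{jl}'\sin y_l).
$$
The vectors $(g_j,g_j')\in\mathbb R^{2N}$ are standard Gaussian, with cross-covariances $(z_j\cdot z_{j'})I$. Choose
$$
\delta=k^{28}/\lambda,\quad\Lambda=k^8\lambda,\quad n=17k^{39},\quad L=34k^{45},\quad\tau=k^{-46.5}/34.
$$
These satisfy the hypotheses of Lemma 1(a). Steps 4 and 5 show that
$$
\mathbb E\|F-\Pi_\Lambda F\|^2\le2Ne^{-k^3},\qquad\mathbb E\,\mathcal B_{\delta,\tau}(F)\le2^{2-N}.\tag{12}
$$
Given (12), apply Lemma 1(a) to the complex conjugate of $u(x(\cdot))$ and take expectations. By Jensen's inequality, the left side of (11) is at most
$$
(2N)^{1/2}e^{-k^3/2}+2^{-n}+\big(16(n+1)^{6k}2^{-k^3}\big)^{1/4}\le e^{-k^3/10}.
$$

**Step 4: The bandwidth.** Fix $l\le N$ and let $\eta=1/(k^4\lambda)$. The function $\theta\mapsto F(\theta\mathbf e_l)$ is entire, and we bound it on the lines $\operatorname{Im}\theta=\pm\eta$.

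Let $\mathcal E$ be the event that $g_{jl}^2+g_{jl}'^2\le k^4$ for all $j$, so that $\mathbb P(\mathcal E^c)\le e^{k-k^4/2}$. On $\mathcal E$ and on these lines,
$$
|\operatorname{Im}U_j|\le v_0:=2/(k^2\lambda),\qquad|\partial_\theta U_j|\le2k^2.
$$
In the strip $|\operatorname{Im}v|\le v_0$ we have $|\varrho'(v)|\le\log\lambda\le2k$, and hence $|\operatorname{Im}\varrho(v)|\le1/\lambda$. On $\mathcal E$, it follows that $X$ is $e^{3k}$-Lipschitz along both lines.

At a fixed point of either line, $\operatorname{Re}U_j$ and $\operatorname{Im}U_j$ are independent Gaussians, and the former has variance at least $1$. Apply (3), with $B=1$ and moment order $2k^3$, to
$$
\psi_j=W_j\operatorname{Im}\varrho(U_j+b_j)\,\mathbf 1\{|\operatorname{Im}U_j|\le v_0\}.
$$
Markov's inequality gives $\mathbb P(\mathcal E,\ |\operatorname{Im}X|\ge2k^3)\le C4^{-k^3}$. Take a union bound over a grid of mesh $e^{-3k}$. With probability at least $1-e^{-k^3}$, we then have $|F|\le e^{3k^3}$ on both lines.

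On this event, Parseval's identity on the two lines shows that $F(\theta\mathbf e_l)$ has squared Fourier mass at most $2e^{6k^3-2\eta\Lambda}\le e^{-k^3}$ beyond frequency $\Lambda$. Off the event, this mass is at most $1$. By stationarity,
$$
\mathbb E\sum_{|\xi_l|>\Lambda}|\hat F(\xi)|^2\le2e^{-k^3}.
$$
Summing over $l$ proves the first bound in (12).

**Step 5: The box average.** The probability that $s=0$ or $t=0$ is at most $2^{1-N}$. Fix nonzero $s$ and $t$. By stationarity, it suffices to prove $|\mathbb Ee^{i\sum_j\psi_j}|\le2^{-N}$, where
$$
\psi_j=W_j\big[\varrho(U_j(0)+b_j)-\varrho(U_j(s)+b_j)-\varrho(U_j(t)+b_j)+\varrho(U_j(s+t)+b_j)\big].
$$
Each $\psi_j$ depends on the same four orthonormal coordinates $Z_j$ of $(g_j,g_j')$.

For real $v\neq0$,
$$
\varrho'(v)=\operatorname{sign}(v)\,\frac2\pi\int_{k|v|}^{\lambda|v|}\frac{\sin\omega}\omega\,d\omega=\operatorname{sign}(v)+O\Big(k|v|+\frac1{\lambda|v|}\Big),\tag{13}
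$$
and $|\varrho'|\le2$. The increments
$$
\Delta_1=U_j(s)-U_j(0),\qquad\Delta_2=U_j(s+t)-U_j(t)
$$
have standard deviation at most $\delta$. So we may take $w_j=4\delta|W_j|$ and $B=16k^{56}$ in Lemma 2. By (10), $w_j\le16k^{-57}$, and hence $\sum_jw_j^3\le1$.

To bound $\mathbb E\psi_j^2$ from below, we consider the event that the step $t$ crosses the kink. Drop the index $j$, and put $a=|t|/\sqrt N\in[\tau/\sqrt N,\tau]$. For a small absolute constant $c_0>0$, require that
$$
\begin{gathered}
g'\cdot t/|t|\in[4,5],\qquad|g'\cdot s|/|s|\ge c_0,\qquad|g'|_\infty\le N,\\
U(0)+b\in[-2a,-a],\qquad|g|_\infty\le N.
\end{gathered}
$$
The first line has probability at least $c$. The second line depends only on $g$. It has probability at least $ca$, because $|b|\le3$, and $|g|_\infty\le N$ has probability at least $1/2$ conditionally on any value of $U(0)$ in $[-4,4]$. So the event has probability at least $ca$.

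On this event, for $|y|\le2\sqrt N\tau$,
$$
|\sqrt N\,\nabla U(y)-g'|\le2N|y|=o(1).
$$
Therefore $U(t)+b\in[1.5a,4.5a]$, and both $\Delta_1$ and $\Delta_2$ equal $(g'\cdot s/|s|+o(1))\,|s|/\sqrt N$. In particular, they have the same sign, and
$$
\frac{c_0\delta}{2\sqrt N}\le|\Delta_i|\le2N^{3/2}\delta=o(a).
$$
Since $ka\to0$ and $\lambda a\to\infty$, (13) shows that $\varrho'=-1+o(1)$ along the first increment and $\varrho'=1+o(1)$ along the second. Thus $\psi=(1+o(1))W(\Delta_1+\Delta_2)$ on the event. Summing over $j$,
$$
\sum_j\mathbb E\psi_j^2\ge c\lambda^2\delta^2\tau N^{-3/2}\ge ck^5.
$$

Finally, apply (4) with moment order $2k^{57}$, which is allowed because $(2k^{57})^2B^2\cdot3\mu\le1$. We obtain
$$
|\mathbb Ee^{i\sum_j\psi_j}|\le e^{C-ck^5}+4^{-k^{57}}e^{Ck^{56}}\le2^{-N}.
$$
This proves (12) and the theorem. ∎

## Appendix D. Proof of Lemma 6

The kernel (6) has the feature map $w(|x|)(\sqrt{\pi_n}\,\hat x^{\otimes n})_{n\ge0}$. Splitting it into $n\le k$ and $n>k$ decomposes each $h\in\mathcal H$ as $h_\le+h_>$. Here $h_\le=w(|x|)p(\hat x)$ with $\deg p\le k$, and $|h_\le|\le\gamma\|h\|_{\mathcal H}$. By (2), every continuous function of $h_\le$ and $|x|$ belongs to $\mathcal R(3,k)$ on $\mathcal X$.

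Write $\vartheta=\vartheta_k$. By the Schur test, the integral operator of the part $n>k$ of the kernel has norm at most $\gamma^2\vartheta$. Hence
$$
\|h_>\|\le\gamma\sqrt\vartheta\,\|h\|_{\mathcal H}.\tag{14}
$$

For a representation of type 1, take $u=c_f+A(\sigma_2(H_\le)-\sigma_2(0))$ with $c_f=\mathbb E[A\sigma_2(0)]$. Then $|c_f|\le\|f\|+\gamma B$, and (14) gives the claim. For type 2 with $g=0$, take $u=A\sigma_2(H_\le)$.

It remains to treat Gaussian $g$. Enlarging the probability space, write $g=g_\le+g_>$ with independent parts. For $Z\sim\mathcal N(0,1)$, define
$$
\bar\sigma(v,r)=\mathbb E\,\sigma_2\Big(v+w(r)\Big(\sum_{n>k}\pi_n\Big)^{1/2}Z\Big),\qquad u=A\,\bar\sigma(g_\le+H_\le,|x|).
$$
Then $u\in\mathcal R(3,k)$ and $\mathbb E\|u\|\le C\gamma B$.

Fix a real unit vector $\psi\in L^2$. For $v\in L^2$, set
$$
Y(v)=\langle\psi,\ \sigma_2(v+g_>)-\bar\sigma(v,|\cdot|)\rangle.
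$$
This is $2$-Lipschitz in $v$. For deterministic $v$, it is centered and $\gamma\sqrt\vartheta$-Lipschitz in the Gaussian coordinates of $g_>$. Gaussian concentration gives
$$
\mathbb E\exp\big(Y(v)^2/(4\gamma^2\vartheta)\big)\le\sqrt2.\tag{15}
$$

We handle the dependence of $H$ on $g_>$ by a change of measure, as in Russo and Zou (2016). Let $g'$ be a copy of $g$ independent of everything else, $\eta=\vartheta^{1/4}$, and $b^2=\mathbb E\|H\|_{\mathcal H}^2$. By the Cameron–Martin formula and convexity of relative entropy,
$$
\mathrm{KL}\big(\operatorname{Law}(g_\le,g_>,H+\eta g')\,\big\|\,\operatorname{Law}(g_\le,g_>,\eta g')\big)\le\frac{b^2}{2\eta^2}.
$$
Under the second law, $g_\le+\eta g'$ is independent of $g_>$, so (15) applies to it. The Donsker–Varadhan inequality yields
$$
\mathbb E\,Y(g_\le+H+\eta g')^2\le2\gamma^2\vartheta\,(b^2/\eta^2+1).
$$
Removing $\eta g'$ costs at most $2\eta\gamma$ in root mean square. Hence $Y(g_\le+H)$ has root mean square at most $C\gamma(1+b)\vartheta^{1/4}$. By Cauchy–Schwarz and (14), $|\langle\psi,f-\mathbb Eu\rangle|\le C\gamma B\vartheta^{1/4}$. Since $\psi$ was arbitrary, the lemma follows. ∎

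## Appendix E. Proof of Proposition 9

Let $P_D$ project onto polynomials of degree at most $D$ on the sphere, and let $r_i=(1-P_D)|x_i|$. The Gegenbauer polynomials of positive degree, normalized to equal $1$ at $1$, have modulus at most $1/(d-1)$ at $0$. The addition formula therefore gives $\|\sum_ir_i\|^2\le2d\|r_1\|^2$.

Let $\varphi(v)$ equal $v^2/(2\eta)+\eta/2$ for $|v|\le\eta$, and $|v|$ otherwise. Then $\|\,|x_1|-\varphi(x_1)\|^2\le C\eta^3$. The spherical Laplacian of $\varphi(x_1)$ is
$$
(1-x_1^2/d)\,\varphi''(x_1)-(1-1/d)\,x_1\varphi'(x_1),
$$
which has squared norm at most $C/\eta$. On harmonics of degree above $D$, the Laplacian's eigenvalues have modulus at least $D$. Taking $\eta=D^{-1/2}$ gives $\|r_1\|^2\le CD^{-3/2}$. Hence $h=P_D\|x\|_1$ is within $\epsilon/2$ of $\|x\|_1$ for some $D\le C_\epsilon d^{2/3}$.

Let $K$ be the reproducing kernel of the even polynomials of degree at most $D$ on the unit sphere. By the Funk–Hecke formula,
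$$
P_D|x_i|=\frac2{\mathbb E|z|}\,\mathbb E_z\big[K(\mathbf e_i,\hat z)\,\mathrm{ReLU}(z\cdot x)\big].
$$
Since $\mathbb EK(\mathbf e_i,\hat z)^2\le(d+1)^D$, we get $\|h\|_{\mathcal H}\le Cd(d+1)^{D/2}$. Likewise $\|1\|_{\mathcal H}\le C$. Composing $h$ with a $1$-Lipschitz piecewise linear interpolant of the cosine on $[0,d]$ proves the claim. ∎

## Appendix F. Proof of Theorem 10

We rescale the torus to $(\mathbb R/\mathbb Z)^d$ and write $F^L=F(L\,\cdot)$. Set
$$
J=\lceil M/\kappa\rceil,\quad\eta=\kappa^2/(500d),\quad K=\lfloor L^{1/2}\rfloor,\quad k=\lfloor L^{1/4}\rfloor.
$$
Parseval's identity gives $\|F-\Pi_JF\|\le M/(2\pi J)\le\kappa/6$. Every largeness condition on $L$ below follows from $L\ge(CR)^C$.

**Part 1: From the cube to the torus.** Let $\Psi_0$ be the periodic function that equals $y$ on $[0,1-\eta]$ and returns linearly to $0$ on $[1-\eta,1]$. It is $1/\eta$-Lipschitz and pushes the uniform measure to the uniform measure on $[0,1-\eta]$.

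Let $\Psi$ be its convolution with the probability density proportional to $\cos^{2K}(\pi y)$. This density has mass at most $2\sqrt Ke^{-K\eta^6}\le L^{-2}$ outside $[-\eta^3/2,\eta^3/2]$. So $\Psi$ is a trigonometric polynomial of degree $K$ with values in $[0,1-\eta]$, and $|\Psi-\Psi_0|\le\eta^2$. Since the density is even, $|\Psi(y)-y|\le L^{-2}$ on $[\eta,1-2\eta]$.

For a function $u$ on the cube and $s$ uniform on $[0,\eta]^d$, define
$$
u^{(s)}(y)=u(\Psi(y-s)+s),\qquad Tu(y)=\sum_{|j|_\infty\le J}\mathbb E_s\big[\widehat{u^{(s)}}(Lj)\big]e^{2\pi ij\cdot y},
$$
where $\Psi$ acts coordinatewise. For uniform $(y,s)$, the coordinates of $\Psi(y-s)+s$ are independent, with densities at most $(1+2\eta)/(1-\eta)\le1+4\eta$. Hence
$$
\|Tu\|\le\mathbb E_s\|u^{(s)}\|\le(1+\kappa/2)\|u\|.\tag{16}
$$

Outside a set of $y$ of measure $3\eta d$, the point $\Psi(y-s)+s$ is within $\sqrt d\,L^{-2}$ of $y$ modulo $\mathbb Z^d$. Therefore
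$$
\|TF^L-F\|\le M\sqrt d/L+2\sqrt{3\eta d}+\kappa/6\le\kappa/2.
$$
Together with (16), this shows that $\|f-F^L\|\le\epsilon$ implies $\|Tf-F\|\le\epsilon+\kappa$.

**Part 2: The lower bound.** If $u\in\mathcal R(3,k)$ on the cube, then $u^{(s)}\in\mathcal R(3,kK)$ on the torus. Since $kK\le L^{3/4}$, Lemma 1(b) and (16) give $\|Tu\|_A\le CR^{3/2}\|u\|$. For arbitrary $u$, Cauchy–Schwarz gives $\|Tu\|_A\le2(2J+1)^{d/2}\|u\|$.

The kernel has the form (6) in $\bar x$, with $\gamma=1$. By Lagrange's identity, the squared cosine of the angle between $\bar x$ and $\bar x'$ is at most $1-|x-x'|^2/(4d)$. Thus
$$
\vartheta_k\le\int_{\mathbb R^d}e^{-k|x|^2/(8d)}dx=(8\pi d/k)^{d/2}\le(2J+1)^{-2d}.
$$
For $f\in\mathcal F(B)$, write $f=\mathbb Eu+(f-\mathbb Eu)$ as in Lemma 6. The two bounds on $T$ give $\|Tf\|_A\le CR^{3/2}B$. With Part 1, this proves the lower bound for $\mathscr C^{\rm B}$ and $\mathscr C^{\rm T}$.

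The identity $v\cdot\bar x=2\,\mathbb E_z[(v\cdot z)\,\mathrm{ReLU}(z\cdot\bar x)]$ gives $\mathscr C^{\rm B}\le2\mathscr C^{\rm 2L}$, so the lower bound holds for $\mathscr C^{\rm 2L}$ as well.

**Part 3: The upper bound.** Let $\|F-v\|\le\epsilon-\kappa$, where we may take $v$ real. Then $f=(\Pi_Jv)(L\,\cdot)$ is within $\epsilon-\kappa/2$ of $F^L$. It is a combination of waves $\cos(2\pi Lj\cdot x+\theta_j)$ whose coefficients have total modulus at most $\|v\|_A$. By Taylor's formula with integral remainder, each wave has 2L Barron norm at most $C(LdJ)^2$. This proves the bound for $\mathscr C^{\rm 2L}$ and $\mathscr C^{\rm B}$.

By homogeneity, we may write $f=B\,\mathbb E[\sigma_2(h_+)-\sigma_2(h_-)]$, with random $\|h_\pm\|_{\mathcal H}\le1$ and $B\le C(LR)^2\|v\|_A$. Let $A\sim\rho_a$, $\bar a=\mathbb E|A|$ and $p=\kappa/(2+2\bar a)$. Using randomness independent of $(A,g)$, set
$$
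H=\frac{2B}{p\bar a}\,h_{\operatorname{sign}A}\ \text{ with probability }p,\qquad H=0\ \text{ otherwise}.
$$
Symmetry of $\rho_a$ gives $\mathbb E[A\sigma_2(H)]=f$ and $\mathbb E[A\sigma_2(g)]=0$. Since $\mathbb E|g(x)|\le1$, the function $\mathbb E[A\sigma_2(g+H)]$ is uniformly within $p\bar a\le\kappa/2$ of $f$. Its transport complexity is at most $CB/\kappa\le L^3\|v\|_A$. ∎

## References

- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
- E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal and E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.
- Z. Chen, E. Vanden-Eijnden and J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. *JMLR* 27, 2026. arXiv:2210.16286.
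- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- W. T. Gowers. A new proof of Szemerédi's theorem. *GAFA*, 2001.
- X. He, H. Lao, X. Lu and S. Zhang. Phase transition from random features to fully trainable networks. arXiv:2610.31663, 2026.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.
- N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.
- L. J. Landau. Bessel functions: monotonicity and bounds. *J. London Math. Soc.*, 2000.
- E. Nichani, A. Damian and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. *NeurIPS*, 2023.
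- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- I. Safran and J. D. Lee. Optimization-based separations for neural networks. *COLT*, 2022.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.
- I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.
- R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 2007.
- M. Taqqu. Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z. Wahrsch. Verw. Gebiete*, 1977.
- L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
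- E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing*, 2008.
- G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.
- Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.
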